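\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\DeclareMathOperator{\subopt}{SubOpt}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\wid}{wid}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]

\title{One-Pass Offline Contextual Bandits:\\ Adaptivity, Memory and the Order of the Log}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
NeuraLCB learns a policy from an adaptively collected bandit log in one chronological pass, and its implementation keeps only a few numbers per parameter. We determine how well any learner of this kind can do. Consider $d$-dimensional linear rewards, $M\le d/4$ candidate policies, a feature coverage coefficient $\kappa$ and $n\gtrsim d(d+\kappa)$ samples. We prove that the minimax sub-optimality of a chronological pass with $S\gtrsim d\log^2n$ bits of memory is $\tilde\Theta(\sqrt{(\kappa/n)(1+Md/S)})$. Thus a factor $\sqrt d$ is unavoidable with nearly linear memory, and removing it takes quadratic memory. This cost comes entirely from the order in which the log is read. Stochastic gradient descent run from the last sample to the first attains $\tilde O(\sqrt{\kappa/n})$ with nearly linear memory, and so does a chronological pass over independent samples. The separation persists with two actions, each logged with probability at least $1/3$, where a chronological learner may need nearly as many bits as the whole log to reach the optimal rate. The lower bounds hold for all randomized algorithms.
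\end{abstract}

\section{Introduction}
In offline policy learning (OPL), a learner must choose a policy from a log written by an unknown behaviour policy. \citet{source} proposed to treat the log as a stream. Their algorithm, NeuraLCB, replays the samples once in the order of collection and takes one step of stochastic gradient descent (SGD) on each. They allow the behaviour policy to depend on the past, provided that it always plays the optimal action with probability at least $1/\kappa$. They state a sub-optimality bound of $\tilde O(\kappa\sqrt{\tilde d/n})$, where $\tilde d$ is an effective dimension.\footnote{We use this rate only as a benchmark. We could not verify step (d) in the proof of their Lemma A.1, where the confidence ellipsoid gives a bonus larger than the one used, by the square root of the network width. Nothing below depends on their theorem.} We ask how far the dependence on dimension can be improved by a learner that processes the log in this way. The answer turns on three features of their design.

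\textbf{Adaptivity}. When actions depend on earlier rewards, the design is correlated with the noise. The standard correction for the resulting bias maintains a $d\times d$ matrix \citep{deshpande}. To our knowledge, it was not known whether a streaming learner needs such a matrix.

\textbf{Memory}. The analysis of NeuraLCB uses a full covariance matrix, but the implementation keeps only its diagonal. Ensembles, sketches and replay buffers are other ways to save space. A limit that applies to all of them must count bits.

\textbf{Order}. An online learner has to receive its data chronologically, whereas an offline learner can choose. For independent samples the two directions are equivalent. We show that for adaptive logs they differ by a polynomial factor.

We make three contributions.
\begin{itemize}
\item First, we find the trade-off between memory and sub-optimality for a chronological pass, up to logarithmic factors (Theorem~\ref{thm:main}). Comparing $M$ policies at the optimal rate takes about $Md$ bits. Sharing a reward model among the candidates therefore saves essentially nothing over evaluating each one separately.
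\item Second, we show that $\tilde O(d)$ bits suffice if the log is read backwards or if its samples are independent. To our knowledge, this is the first memory lower bound for a learning problem that is caused by adaptive data collection alone.
\item Third, we prove the separation under the coverage assumption of \citet{source} itself, with two actions and $\kappa=3$ (Theorem~\ref{thm:two}). In this example a two-layer network trained in one chronological pass needs width $\tilde\Omega(n)$ to reach the rate $n^{-1/2}$, although the reward is linear.
\end{itemize}

\textbf{Notation}. We write $[n]=\{1,\dots,n\}$, $[v]_i$ for the $i$-th entry of $v$, $e_i$ for a standard basis vector and $\|\cdot\|$ for the Euclidean norm. A \emph{sign} is a random variable with values in $\{\pm1\}$. The letters $c,C$ denote positive absolute constants, and a tilde on $O,\Omega,\Theta$ hides powers of $\log n$. The \emph{dyadic intervals} of a block of $2^L$ consecutive integers are obtained by repeated halving. The two halves of an interval are its left child $I$ and its right child $I'$.

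\section{Background}
\subsection{Offline Linear Contextual Bandits}
At round $t$ a context $x_t=\{x_{t,a}\in\R^d: a\in\mathcal A\}$ is drawn from an unknown law $\rho$, independently of the past $\cD_{t-1}=\{(x_s,a_s,r_s)\}_{s<t}$. An unknown behaviour policy draws $a_t\sim\mu(\cdot|\cD_{t-1},x_t)$. With $\phi_t=x_{t,a_t}$, the reward is $r_t=\ip{\theta}{\phi_t}+\xi_t$, where $\xi_t$ is centred and $1$-subgaussian given $(\cD_{t-1},x_t,a_t)$. The log is \emph{independent} if its $n$ triples are independent. They need not be identically distributed.

For a policy $\pi$, let $\bar\phi_\pi=\E_{x\sim\rho,\,a\sim\pi(\cdot|x)}[x_a]$ and $v^\pi=\ip{\theta}{\bar\phi_\pi}$. The sub-optimality of $\pi$ is $\subopt(\pi)=v^{\pi^*}-v^\pi$, where $\pi^*$ is optimal among all policies.

\subsection{One-Pass Learners}
A \emph{forward learner with $S$ bits} has a state $Z\in\{0,1\}^S$ and a random seed that is independent of the log. For $t=1,\dots,n$ it replaces $Z$ by an arbitrary measurable function of $(t,Z,x_t,a_t,r_t)$ and the seed. It then outputs a policy that is an arbitrary function of $Z$ and the seed. Neither computation nor storage of the seed is charged. A \emph{backward learner} is defined in the same way with $t=n,\dots,1$.

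\section{Algorithm}
Algorithm~\ref{alg} is the backward learner against which we measure forward learners. It receives a list $\Pi$ of candidate policies. Chain $0$ is averaged SGD on the logged rewards. The other chains run the same recursion on pure noise, and their spread supplies a pessimistic penalty. The algorithm stores no covariance matrix and does not need to know $\kappa$.

The ingredients have precedents. \citet{deshpande} observed that running SGD in reverse gives each reward a weight that does not depend on later rounds. \citet{viper} obtained pessimism from an ensemble trained on perturbed rewards. Our main contribution is the proof that no forward learner of comparable size can match this algorithm.

\begin{algorithm}[t]
\caption{Backward LCB}\label{alg}
\begin{algorithmic}[1]
\Require Log $\cD_n$, candidates $\Pi$. Set $T=\lfloor n/2\rfloor$, $J=\lceil C\log n\rceil$, $\beta=1+\sqrt{6\log n}$.
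\State $\theta^0\gets0$. Draw $\theta^1,\dots,\theta^J\sim\cN(0,I_d)$. Set all $\bar\theta^k$ and $v^k_\pi$ to zero.
\For{$t=2T,\dots,T+1$ and $k=0,\dots,J$}
\State Let $r^k_t=r_t$ if $k=0$, and draw $r_t^k\sim\cN(0,1)$ otherwise.
\State $\bar\theta^k\gets\bar\theta^k+\theta^k/T$, then $\theta^k\gets\theta^k+(r^k_t-\ip{\theta^k}{\phi_t})\phi_t$.
\EndFor
\For{$t=T,\dots,1$, $k=0,\dots,J$ and $\pi\in\Pi$}
\State $v^k_\pi\gets v^k_\pi+\E_{a\sim\pi(\cdot|x_t)}\ip{\bar\theta^k}{x_{t,a}}/T$.
\EndFor
\Ensure The $\pi\in\Pi$ that maximizes $v^0_\pi-\beta\big(\frac2J\sum_{k=1}^J(v^k_\pi)^2\big)^{1/2}$.
\end{algorithmic}
\end{algorithm}

\section{Generalization Analysis}
We first fix the scale of the problem and the learner's side information.

\begin{assumption}\label{as:norm}
All features and $\theta$ have norm at most $1$. The learner is given a list $\Pi$ of at most $M$ policies that contains $\pi^*$.
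\end{assumption}

The output need not belong to $\Pi$, so the lower bounds also hold for learners without such a list. Next we state the coverage condition.

\begin{assumption}\label{as:cov}
For all $t\in[n]$, almost surely, $\ip{v}{\bar\phi_{\pi^*}}^2\le\kappa\,\E[\ip{v}{\phi_t}^2\mid\cD_{t-1}]$ for all $v\in\R^d$.
\end{assumption}

This is a round-by-round form of the mean-feature coverage of \citet{zanette}. By Jensen's inequality it follows from the empirical single-policy concentration (eSPC) condition of \citet{source}, which reads $\pi^*(\cdot|x_t)\le\kappa\,\mu(\cdot|\cD_{t-1},x_t)$.

Let $\mathfrak R^{\to}=\sup_{\mathcal A,\Pi}\inf\sup\E[\subopt(\hat\pi)]$. The infimum is over forward learners with $S$ bits, and the inner supremum is over instances that satisfy both assumptions. Define $\mathfrak R^{\gets}$ in the same way for backward learners, and $\mathfrak R^{\to}_{\rm ind}$ for forward learners on independent logs.

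\begin{thm}\label{thm:main}
Let $\kappa\ge2$, $16\le M\le d/4$, $n\ge Cd(d+\kappa)$ and $S\ge Cd\log^2n$. Then
\[
\frac{c}{\log^2n}\sqrt{\frac\kappa n\Big(1+\frac{Md}S\Big)}\;\le\;\mathfrak R^{\to}\;\le\;C\log n\,\sqrt{\frac\kappa n\Big(1+\frac{Md}S\Big)},
\]
whereas both $\mathfrak R^{\gets}$ and $\mathfrak R^{\to}_{\rm ind}$ lie between $c\sqrt{\kappa/n}$ and $C\sqrt{\kappa\log n/n}$.
\end{thm}

The hard instances for Theorem~\ref{thm:main} have infinitely many actions, and they satisfy Assumption~\ref{as:cov} but not eSPC. Our second result shows that the separation needs neither feature. Let $\mathcal B(D,M)$ be the following family of two-armed bandits. The context $(j,w)$ is uniform on $[D]\times\{\pm1\}^M$, and we call $j$ its \emph{group}. The reward of action $a\in\{\pm1\}$ is a sign with mean
\[
b_j+\epsilon\,a\,[w]_i ,
\]
where $b\in\R^D$, $\epsilon\ge0$ and $i\in[M]$ are unknown. The behaviour policy may depend on the past, but always gives each action probability at least $1/3$. Thus eSPC holds with $\kappa=3$. The mean reward lies in $[-1,1]$ and is linear in the unit vector $x_a=(e_j,aw/\sqrt M)/\sqrt2$. We impose no bound on $\|\theta\|$ here.

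\begin{thm}\label{thm:two}
Let $D$ be a power of two with $4\le D\le2n$, and let $16\le M\le n$. On $\mathcal B(D,M)$ the following hold.
\begin{enumerate}
\item[(a)] For every forward learner with $S$ bits there is an instance with
\[
\E[\subopt(\hat\pi)]\ge\frac c{\log^{5/2}n}\Big(\frac Dn\Big)^{3/2}\sqrt{\frac M{M+S}} .
\]
\item[(b)] If $S\ge CM\log n$, a forward learner with $S$ bits attains $C\sqrt{(1+MD/S)\log n/n}$.
\item[(c)] A backward learner with $C(D+M\log n)$ bits attains $C\sqrt{\log n/n}$. On independent logs, so does a forward learner of that size.
\end{enumerate}
\end{thm}

Both theorems are proved in Section~\ref{sec:A}. We draw four consequences.

\emph{First}, take $M\asymp d$ and $S=\tilde O(d)$ in Theorem~\ref{thm:main}. The optimal forward rate is then $\tilde\Theta(\sqrt{\kappa d/n})$. So, under Assumption~\ref{as:cov}, the square root of the dimension in the rate stated for NeuraLCB cannot be improved at the memory of its implementation. No step size, optimizer, bonus or replay buffer within that budget changes this. For constant $\kappa$ and $n\asymp d^2$, the forward rate is $n^{-1/4}$ and the backward rate is $n^{-1/2}$.

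\emph{Second}, when $D\asymp n$, parts (a) and (b) of Theorem~\ref{thm:two} match. The forward rate is $\tilde\Theta(\sqrt{M/S})$ for $CM\log n\le S\le Mn$. To reach $\tilde O(n^{-1/2})$, a forward learner needs $\tilde\Omega(Mn)$ bits, which is the size of the log. When also $M=n$, a budget of $\tilde O(n)$ bits gives sub-optimality $\tilde\Omega(1)$ forwards and $\tilde O(n^{-1/2})$ backwards. For $D\ll n$ our two bounds do not match. They still give a polynomial separation at $S=\tilde O(D)$ whenever $M=D\ge n^{2/3+\delta}$ for a fixed $\delta>0$.

\emph{Third}, width can be necessary purely as storage. Take $D=2n$ and $M=n$, so that a two-layer network of width $m$ has $O(mn)$ weights. By Theorem~\ref{thm:two}(a), any forward learner that keeps $O(\log n)$ bits per weight has sub-optimality $\Omega(1/(\sqrt m\log^3n))$. This covers NeuraLCB with single-sample updates and a diagonal covariance, as implemented by \citet{source}.

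\emph{Fourth}, the behaviour policy in our examples sees neither the learner's state nor its seed. It is correlated with the unknown group baselines in such a way that the effect of an action cancels in its own reward and appears only in later rewards of the same group. To detect the effect, the learner must multiply a matrix of earlier actions by a vector of later rewards. A backward learner meets the vector first and can store it. A forward learner meets the matrix first. Table~\ref{tab} summarizes the rates.

\begin{table}[h]
\centering\small
\caption{One-pass OPL. Here $p$ is the number of network parameters. The last row has $D\asymp n$.}\label{tab}
\begin{tabular}{l|c|c|c|c|c}
\hline
\textbf{Work}&\textbf{Log}&\textbf{Order}&\textbf{Coverage}&\textbf{Memory}&\textbf{Sub-optimality}\\
\hline\hline
NeuraLCB, as stated&adaptive&forward&eSPC&$p^2$ numbers&$\tilde O(\kappa\sqrt{\tilde d/n})$\\
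Theorem~\ref{thm:main}&independent&forward&feature&$\tilde O(d)$&$\tilde\Theta(\sqrt{\kappa/n})$\\
Theorem~\ref{thm:main}&adaptive&backward&feature&$\tilde O(d)$&$\tilde\Theta(\sqrt{\kappa/n})$\\
Theorem~\ref{thm:main}&adaptive&forward&feature&$S\le Md$&$\tilde\Theta(\sqrt{\kappa Md/(Sn)})$\\
Theorem~\ref{thm:two}&adaptive&forward&eSPC&$S\le Mn$&$\tilde\Theta(\sqrt{M/S})$\\
\hline
\end{tabular}
\end{table}

\section{Related Work}
\textbf{Pessimism}. Minimax rates for OPL under single-policy coverage are known in tabular, linear and general models \citep{rashidinejad,li,complexity}. These bounds place no limit on memory, so they cannot depend on the reading order. \citet{jin} treat adaptive logs with known propensities. With known propensities, importance weighting would solve our two-armed example with $M$ counters.

\textbf{Adaptive data}. \citet{khamaru} and \citet{lin} study the statistical price of adaptivity in estimating a coordinate of a linear model. Under Assumption~\ref{as:cov} that price is at most logarithmic, and the price in memory is what remains. \citet{jain} show that SGD with reverse replay is optimal for linear system identification, where plain forward SGD is biased. That comparison is between particular algorithms, whereas our lower bounds cover every forward algorithm. The family $\mathcal B(D,M)$ is a panel model with fixed effects and predetermined regressors. The bias we exploit is related to that of \citet{nickell}, and the estimator in Theorem~\ref{thm:two}(b,c) follows \citet{anderson}.

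\textbf{Memory lower bounds}. Quadratic bounds are known for detecting correlations \citep{dagan18}, for solving linear systems \citep{dagan19} and for regression to very high precision \citep{sharan,openai}. Their streams are i.i.d.\ or randomly ordered, so they are equally hard in both directions. Our problem is easy on such streams. Reverse passes are known to help in recognizing well-parenthesized expressions \citep{magniez}. Our proofs use a hidden index and strong data processing, as do \citet{shamir} and \citet{braverman}, together with a truncation in the spirit of \citet{raz}. The Gaussian construction borrows the binary tree of continual counting \citep{dwork}. The new elements are the two behaviour policies and an information bound for their dependent samples.

\section{Conclusion}
Replaying an adaptive log in chronological order forces a choice between quadratic memory and a factor $\sqrt d$ in sub-optimality. Reading it backwards avoids both. We determined the trade-off up to logarithms under feature coverage, and for a two-armed eSPC family whose number of groups is proportional to $n$. The exact trade-off under eSPC for larger samples remains open.

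\appendix
\section{Proof of Theorems \ref{thm:main} and \ref{thm:two}}\label{sec:A}
We state five lemmas and derive the theorems from them. The lemmas are proved in Section~\ref{sec:B}.

\subsection{Upper bounds in Theorem \ref{thm:main}}
Take any $2T$ consecutive rounds and number them $1,\dots,2T$. For $\psi\in\R^d$, put $z_T=0$ and, for $T<t\le2T$,
\begin{equation}\label{eq:rec}
\alpha_t=\ip{\phi_t}{z_{t-1}},\qquad z_t=z_{t-1}-\alpha_t\phi_t+\psi .
\end{equation}
Define $\hat v(\psi)=\frac1T\sum_{t>T}\alpha_tr_t$ and $\wid(\psi)=\frac1T(\|z_{2T}\|^2+\sum_{t>T}\alpha_t^2)^{1/2}$. Let $\psi_\pi=\frac1T\sum_{t\le T}\E_{a\sim\pi(\cdot|x_t)}x_{t,a}$.

\begin{lem}\label{lem:eval}
Under Assumptions~\ref{as:norm} and~\ref{as:cov} with $\kappa\ge2$, the following hold.
\begin{enumerate}
\item[(a)] For each $\pi$, with probability at least $1-2n^{-2}$, $|\hat v(\psi_\pi)-v^\pi|\le\beta\wid(\psi_\pi)+2\beta/\sqrt T$.
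\item[(b)] $\E\wid(\psi_{\pi^*})\le5\sqrt{\kappa/T}$.
\item[(c)] In Algorithm~\ref{alg}, $v^0_\pi=\hat v(\psi_\pi)$. Given the log, $v_\pi^1,\dots,v_\pi^J$ are i.i.d.\ $\cN(0,\wid(\psi_\pi)^2)$.
\end{enumerate}
\end{lem}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
Suppose that $\hat\pi$ maximizes the score $\hat v(\psi_\pi)-\beta s_\pi$, where $\wid(\psi_\pi)\le s_\pi\le2\wid(\psi_\pi)$. If (a) holds for all $\pi\in\Pi$, comparing the scores of $\hat\pi$ and $\pi^*$ gives $\subopt(\hat\pi)\le3\beta\wid(\psi_{\pi^*})+4\beta/\sqrt T$. By (b), and since $M\le n$ and $\subopt\le2$,
\begin{equation}\label{eq:risk}
\E\subopt(\hat\pi)\le C\sqrt{\kappa\log n/T}.
\end{equation}
Further failure events of probability $O(1/n)$ and score errors of $O(1/n)$ change only the constant. In particular, all numbers can be stored with $O(\log n)$ bits. They are polynomially bounded with probability $1-1/n$, and rounding errors grow at most polynomially because each $I-\phi_t\phi_t^\top$ has norm at most $1$.

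\emph{Backward.} By (c) and $\chi^2$ concentration, the penalties of Algorithm~\ref{alg} have the required form with probability $1-1/n$. So \eqref{eq:risk} holds with $T=\lfloor n/2\rfloor$. The algorithm stores $O(J(d+M))$ numbers, hence $O(d\log^2n)$ bits.

\emph{Independent logs.} The reversal of an independent log satisfies the same assumptions. Algorithm~\ref{alg} applied to the reversal is a forward learner.

\emph{Forward.} For one policy, $\psi_\pi$, $\hat v(\psi_\pi)$ and $\wid(\psi_\pi)$ can be computed chronologically from \eqref{eq:rec} with $O(d\log n)$ bits. So $k=\min\{M,\lfloor cS/(d\log n)\rfloor\}\ge1$ policies can be scored at once. Cut the log into $\lceil M/k\rceil$ segments of equal even length, score $k$ policies on each, and keep the best so far. Then \eqref{eq:risk} holds with $T=\lfloor n/(2\lceil M/k\rceil)\rfloor$, which is the claimed bound.
\end{proof}

\subsection{An information bound}
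Both lower bounds rest on the next lemma. It describes $M$ random objects that disappear just before a noisy copy of one of them arrives. For a law $\nu$ and a Markov kernel $\mathsf T$, we write $\nu\mathsf T$ for the law of the output.

\begin{lem}\label{lem:hand}
Let $P,Q_1,\dots,Q_M$ be laws of finite-length Markov chains with the same initial distribution. Suppose that their transition kernels agree except at certain steps, called \emph{handovers}. Before handover $h$ the state is $(Z,U,X_1,\dots,X_M)$ with $Z\in\{0,1\}^S$, and after it the state is $(Z,U,W)$. Suppose that there are a law $\lambda$ and a kernel $\mathsf T$, which may depend on $(h,U)$, and a number $\eta_h\le1$ such that:
\begin{enumerate}
\item[(i)] under $P$ and given $U$, the $X_k$ are i.i.d.\ with law $\lambda$;
\item[(ii)] $W$ is drawn from $\mathsf T(\cdot|X_i)$ under $Q_i$, and from $\lambda\mathsf T$ under $P$;
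\item[(iii)] $\KL(\nu\mathsf T\,\|\,\lambda\mathsf T)\le\eta_h\KL(\nu\,\|\,\lambda)$ for every law $\nu$.
\end{enumerate}
Then every function $\hat\imath$ of the final state satisfies
\[
\frac1M\sum_{i=1}^MQ_i(\hat\imath=i)\le\frac eM+\Big(1+\frac{2S}M\Big)\sum_h\eta_h .
\]
In particular, the left side is below $0.3$ if $M\ge16$ and $\sum_h\eta_h\le1/(16(1+S/M))$.
\end{lem}

\subsection{Lower bounds in Theorem \ref{thm:main}}\label{sec:gauss}
Let $D=\lceil d/2\rceil$ and choose $N=2^L$ with $n/D\le N<2n/D$. Put
\[
H=L+1,\qquad\tau^2=\frac1{HN},\qquad\epsilon^2=\frac1{8H^4N(1+S/M)} .
\]
Index the rounds by $t=(s,j)\in[N]\times[D]$ in lexicographic order. For each $j\in[D]$, each dyadic interval $I\subseteq[N]$ and each $s\in I$, take centred Gaussians $g_{I,j}\sim\cN(0,I_M)$, $\zeta_{I,s,j}\sim\cN(0,1/H)$ and $o_j\sim\cN(0,\tau^2)$. Set
\[
u_{s,j}=\sum_{I\ni s}g_{I,j},\qquad y_{s,j}=o_j+\sum_{I\ni s}\zeta_{I,s,j},\qquad W_{I,j}=\sqrt{\frac H{|I|}}\sum_{s\in I}\zeta_{I,s,j}.
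\]
Under $P$, the variables $g,\zeta,o$ are all independent. The vector $(\zeta_{I,s,j})_{s\in I}$ is then determined by the standard Gaussian $W_{I,j}$ and by its deviations from its average, which are independent of $W_{I,j}$. The law $Q_i$ differs from $P$ in one respect. For each left child $I$ with sibling $I'$, the variable $W_{I',j}$ is drawn from
\[
\cN\big(-\gamma_I[g_{I,j}]_i,\;1-\gamma_I^2\big),\qquad\gamma_I=\epsilon\,(1+\log_2|I|)\sqrt{H|I|}.
\]
The left children on each of the $L$ levels have total length $N/2$. Hence
\begin{equation}\label{eq:sum}
\sum_I\gamma_I^2\le\frac{\epsilon^2H^4N}2=\frac1{16(1+S/M)} .
\end{equation}
Under $Q_i$, the variable $y_t$ is independent of $u_t$. The next lemma shows that it is nevertheless a linear reward with slope $\epsilon$ in $[u_t]_i$.

\begin{lem}\label{lem:gauss}
Under $Q_i$ one can define $b\in\R^D$, jointly Gaussian with $(u,y)$ and with $\E\|b\|^2\le2d^2/n$, such that for every round $t=(s,j)$:
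\begin{enumerate}
\item[(a)] $y_t-\epsilon[u_t]_i-b_j$ is $\cN(0,1)$ and independent of $(b,u_{\le t},y_{<t})$;
\item[(b)] given $(b,u_{<t},y_{<t})$, the vector $u_t$ is Gaussian with covariance at least $I_M$.
\end{enumerate}
\end{lem}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
\emph{The term $\sqrt{\kappa/n}$.} Use one context with the actions $e_1,-e_1,e_1/\sqrt\kappa$, and always log the third. Let the noise be $\cN(0,1)$ and let $\theta=\pm\frac12\sqrt{\kappa/n}\,e_1$. Both assumptions hold and the log is independent. The two laws of the log have KL divergence $1/2$, so their total variation distance is at most $1/2$. The two sub-optimalities of any policy sum to $\sqrt{\kappa/n}$. Hence all three minimax risks are at least $\frac14\sqrt{\kappa/n}$.

\emph{The instances.} Let $R^2=24H(d+\kappa+\log n)$. We use one context in $\R\times\R^M\times\R^D\subseteq\R^d$. Its actions are the \emph{probes} $p(u,j)=(\frac12,u/R,e_j/2)$ with $\|u\|\le R/2$, and the \emph{candidates} $q_k=(0,\sqrt\kappa\,e_k/(8R),0)$ for $k\in[M]$. The list $\Pi$ consists of the candidates. For $i\in[M]$ and $\|b\|\le1/16$, let
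\[
\theta=(-\tfrac12,\;R\epsilon\,e_i,\;2b).
\]
Since $N\ge n/d\ge\sqrt n$, we have $\log n\le2H$, and so $R^2\epsilon^2\le3d(d+\kappa+2)/n\le1/64$ when $C$ is large. Thus $\theta$ and all features lie in the unit ball. A probe has mean reward $-\frac14+\epsilon[u]_i+b_j\le-\frac18$. The candidate $q_i$ has mean $\sqrt\kappa\,\epsilon/8$, and the other candidates have mean $0$. Every action other than $q_i$ therefore loses at least $\sqrt\kappa\,\epsilon/8$.

The noise is $\cN(0,1)$, and we write $y_t=r_t+\frac14$. At round $t=(s,j)$ the behaviour policy draws $u_t$ from its conditional law under $Q_i$ given $(b,u_{<t},y_{<t})$. If $\|u_t\|\le R/2$, it plays $p(u_t,j)$. Otherwise it plays $q_i$ in this round and in all later rounds.

\emph{Coverage.} Fix a history. If $q_i$ is played with conditional probability at least $1/2$, Assumption~\ref{as:cov} holds because $\kappa\ge2$. Otherwise let $v=(v_0,v_1,v_2)$ and $\sigma=\|v_1\|/R$, so that $\ip v{q_i}^2\le\kappa\sigma^2/64$. By Lemma~\ref{lem:gauss}(b), before truncation $\ip v{p(u_t,j)}$ is Gaussian with variance at least $\sigma^2$. It lies in $(-\sigma/4,\sigma/4)$ with probability at most $0.2$. Hence $\E[\ip v{\phi_t}^2\mid\cD_{t-1}]\ge0.3\,\sigma^2/16\ge\sigma^2/64$, as required.

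\emph{The learner cannot find $i$.} Feed a forward learner the actions $p(u_t,j)$ and rewards $y_t-\frac14$ of the first $n$ rounds, generated under $P$ or $Q_i$. Let it skip any round with $\|u_t\|>R/2$. Sample an action from its output, and set $\hat\imath=k$ if this action is $q_k$ and $\hat\imath=0$ otherwise.

This process has the form required by Lemma~\ref{lem:hand}. Besides the memory $Z$, the initial state holds the seed and all the Gaussian variables, except the $W_{I',j}$ of right children. After the last round with $s\in I$, for a left child $I$, a handover deletes $X_k=([g_{I,j}]_k)_{j\in[D]}$ for all $k$ and creates $W=(W_{I',j})_{j\in[D]}$. Each sample is a function of the current state, and (i) and (ii) hold with $\lambda=\cN(0,I_D)$. For (iii) we use the entropy decay of the Ornstein--Uhlenbeck semigroup \citep[Chapter~5]{bakry}: the kernel $\mathsf T(\cdot|x)=\cN(\gamma x,(1-\gamma^2)I_D)$ with $|\gamma|\le1$ satisfies $\KL(\nu\mathsf T\|\lambda)\le\gamma^2\KL(\nu\|\lambda)$. By \eqref{eq:sum}, $\frac1M\sum_iQ_i(\hat\imath=i)<0.3$.

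\emph{Conclusion.} Draw $i$ uniformly and $b$ as in Lemma~\ref{lem:gauss}. By Markov's inequality, $\|b\|\le1/16$ with probability at least $0.9$ when $C$ is large. Each $\|u_t\|^2/H$ is $\chi^2_M$, and $\Pr(\chi^2_M>2M+3x)\le e^{-x}$. So all $n$ vectors satisfy $\|u_t\|\le R/2$ with probability at least $1-1/n$. By Lemma~\ref{lem:gauss}(a), the log of the instance $(i,b)$ can be coupled to agree with the stream under $Q_i$ on these two events. With probability at least $1/2$, therefore, the instance is valid and the learner does not play $q_i$. Some instance has
\[
\E\subopt(\hat\pi)\ge\frac{\sqrt\kappa\,\epsilon}{16}\ge\frac c{\log^2n}\sqrt{\frac{\kappa Md}{nS}},
\]
where we used $S\ge M$ and $N<4n/d$. Together with the first step, this proves the bound.
\end{proof}

\subsection{Proof of Theorem \ref{thm:two}}
We now reset the parameters. Write $D=2B$ with $B=2^L$, and put
\[
H=L+1,\quad N=\lceil n/B\rceil,\quad\ell=3N+L+5,\quad\omega=\frac1{2\ell+1},\quad\gamma^2=\frac1{48NH^3(1+S/M)} .
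\]
Define a process $Q_i$ on $NB$ rounds, of which the learner reads the first $n$. In each round draw $j_t\in[D]$, $u_t\in\{\pm1\}^M$ and $a_t,\chi_t,\sigma'_t\in\{\pm1\}$ uniformly and independently. Draw a sign $\sigma_t$ with mean $\chi_t/2-\gamma[u_t]_i$. The context is $(j_t,w_t)$ with $w_t=a_tu_t$, and the action is $a_t$. If $t$ is the $s$-th visit to its group and $s\le\ell$, the reward is a sign with mean
\begin{equation}\label{eq:mean}
\omega\Big(\sum_{t'<t:\,j_{t'}=j_t}(\sigma_{t'}+\sigma'_{t'})+2(1-\gamma^2)\chi_t+(2\ell-2s+1)\sigma'_t\Big)\in[-1,1].
\end{equation}
If $s>\ell$, it is a uniform sign. Again, $u_t$ affects only later rewards.

\begin{lem}\label{lem:coins}
There is a random instance of $\mathcal B(D,M)$ with index $i$ and $\epsilon=\omega\gamma$ whose log can be coupled to agree with $Q_i$ unless some group is visited more than $\ell$ times.
\end{lem}

\begin{lem}\label{lem:tree}
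The runs of a forward learner with $S$ bits on $Q_1,\dots,Q_M$ can be represented as in Lemma~\ref{lem:hand} with $\sum_h\eta_h\le3NH^3\gamma^2$.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
(a) Let $f(j,w)\in[-1,1]$ be the mean action of the output policy. Let $f_k=\E_{j,w}[f(j,w)[w]_k]$, and let $\hat\imath$ maximize $f_k$. Bessel's inequality gives $\sum_kf_k^2\le1$. So $\hat\imath\ne i$ implies $f_i\le1/\sqrt2$ and $\subopt=\epsilon(1-f_i)\ge\epsilon/4$. By Lemmas~\ref{lem:hand} and~\ref{lem:tree}, $\frac1M\sum_iQ_i(\hat\imath=i)<0.3$.

The number of visits to a group is binomial with mean $N/2\le\ell/6$. By Chernoff's bound, the coupling of Lemma~\ref{lem:coins} fails with probability at most $D2^{-\ell}\le2^{-7}$. Hence some instance has $\E\subopt\ge\omega\gamma/8$. The claim follows from $2\ell+1\le CNH$, $N\le4n/D$ and $H\le C\log n$.

(b, c) Put $u_t=a_tw_t$, and let $t^+$ be the next visit to the group $j_t$. Fix $D'\le D$ and define
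\[
Y_k=\sum_{t:\ j_t\le D',\ t^+\le n}[u_t]_k\,(r_t-r_{t^+}).
\]
Output the policy $a=[w]_{\hat k}$, where $\hat k$ maximizes $Y_k$. Let $\Gamma$ be the number of summands. Condition on all the groups. This preserves the conditional means below, since future contexts are independent of the past. We have
\[
r_t-r_{t^+}=\epsilon[u_t]_i-\epsilon[u_{t^+}]_i+\xi_t-\xi_{t^+}.
\]
Given $\cD_{t-1}$, the product $[u_t]_k[u_t]_i=[w_t]_k[w_t]_i$ has mean $\mathbf 1\{k=i\}$. Given $\cD_{t^+-1}$, the product $[u_t]_k[u_{t^+}]_i$ has mean in $[-\frac13,\frac13]$. Apply Azuma's inequality to each of the four sums. With probability $1-1/n$, we get $Y_i-Y_k\ge\epsilon\Gamma/3-C\sqrt{\Gamma\log n}$ for all $k\ne i$. On this event $\subopt=\epsilon\mathbf 1\{\hat k\neq i\}\le\min\{1,C\sqrt{\log n/\Gamma}\}$.

A given group occurs in the first $\lfloor n/2\rfloor\ge D/4$ rounds with probability at least $1-e^{-1/4}$, so $\E\Gamma\ge cnD'/D$. Resampling one $j_t$ changes $\Gamma$ by at most $1$, and only if its old or new value is at most $D'$. The Efron--Stein inequality gives $\Var\Gamma\le nD'/D$. Chebyshev's inequality then yields $\E\subopt\le C\sqrt{D\log n/(nD')}$.

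The counters $Y_k$ take $O(M\log n)$ bits. A forward learner also stores the latest $(u_t,r_t)$ of each of $D'=\min\{D,\lfloor S/(4M)\rfloor\}$ groups, which gives (b). A backward learner stores only $r_{t^+}$ for each group, so it can take $D'=D$. Reversing an independent log gives the rest of (c).
\end{proof}

\section{Proof of Lemmas in Section \ref{sec:A}}\label{sec:B}
\subsection{Proof of Lemma \ref{lem:eval}}
The recursion \eqref{eq:rec} is linear in $\psi$, so $\wid$ is a seminorm. Since $\|\phi_t\|\le1$,
\begin{equation}\label{eq:energy}
\|z_{t-1}-\alpha_t\phi_t\|^2\le\|z_{t-1}\|^2-\alpha_t^2 .
\end{equation}
Thus $(\|z_t\|^2+\sum_{T<s\le t}\alpha_s^2)^{1/2}$ grows by at most $\|\psi\|$ per round, and $\wid(\psi)\le\|\psi\|$.

(a) Summing \eqref{eq:rec} gives $T\psi=z_{2T}+\sum_t\alpha_t\phi_t$. Therefore
\[
T(\hat v(\psi)-\ip\theta\psi)=\sum_t\alpha_t\xi_t-\ip\theta{z_{2T}} .
\]
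For $\psi=\psi_\pi$, the weight $\alpha_t$ is a function of $(\cD_{t-1},x_t,a_t)$. Let $V=1+\sum_t\alpha_t^2\le1+T^2\le n^2$. Theorem~1 of \citet{abbasi}, in dimension one, gives $(\sum_t\alpha_t\xi_t)^2\le2V\log(\sqrt V/\delta)$ with probability $1-\delta$. With $\delta=n^{-2}$ we obtain $|\hat v(\psi_\pi)-\ip\theta{\psi_\pi}|\le\beta(\wid(\psi_\pi)+1/T)$. Hoeffding's inequality gives $|\ip\theta{\psi_\pi}-v^\pi|\le\beta/\sqrt T$ with probability $1-n^{-2}$.

(b) Run the recursion with $\psi=\bar\phi_{\pi^*}$. By \eqref{eq:energy},
\[
\|z_t\|^2\le\|z_{t-1}\|^2-\alpha_t^2+2\ip\psi{z_{t-1}}+2|\alpha_t|+1 .
\]
Assumption~\ref{as:cov} with $v=z_{t-1}$ gives $2\ip\psi{z_{t-1}}\le\frac14\E[\alpha_t^2\mid\cD_{t-1}]+4\kappa$. Also $2|\alpha_t|\le\frac14\alpha_t^2+4$. Summing, $\E\|z_{2T}\|^2+\frac12\E\sum_t\alpha_t^2\le(4\kappa+5)T$, so $\E\wid(\bar\phi_{\pi^*})^2\le13\kappa/T$. Finally, $\wid(\psi_{\pi^*})\le\wid(\bar\phi_{\pi^*})+\|\psi_{\pi^*}-\bar\phi_{\pi^*}\|$, and the last term has mean at most $1/\sqrt T$.

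(c) Fix a chain $k$. Let $\theta_t$ be its iterate just before it reads round $t$, so that $\theta_{t-1}=\theta_t+(r^k_t-\ip{\theta_t}{\phi_t})\phi_t$. With $\psi=\psi_\pi$, \eqref{eq:rec} gives
\[
\ip{z_t}{\theta_t}-\ip{z_{t-1}}{\theta_{t-1}}=\ip{\psi_\pi}{\theta_t}-\alpha_tr^k_t .
\]
Summing over $t$ yields $Tv^k_\pi=\sum_t\alpha_tr^k_t+\ip{z_{2T}}{\theta_{2T}}$, where $\theta_{2T}$ is the initial iterate. Both claims follow.\qed

\subsection{Proof of Lemma \ref{lem:hand}}
Under $P$, the memory holds at most $S/M$ bits about an average $X_i$. Under $Q_i$, the learner might come to concentrate on $X_i$. We deal with this by discarding the part of $Q_i$ that has moved far from $P$.

Fix $i$. We maintain a measure $Q'\le Q_i$ on the current state whose density $q$ with respect to $P$ is at most $e$. Initially $Q'=P$. At each step we apply the kernel of $Q_i$ and then replace $q$ by $\min\{q,e\}$. Let
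\[
F=\E_P\Phi(q),\qquad\Phi(x)=x\log x-x+1\ge0 .
\]
Initially $F=0$. At a step where the kernels agree, the new density is a conditional expectation of the old one. So it stays at most $e$, and $F$ does not increase.

Consider a handover $h$ and write $V=(Z,U)$. Let $\bar q=\E_P[q\mid V]$. Let $\nu_V$ and $p_V$ be the conditional laws of $X_i$ given $V$ under $Q'$ and $P$. The chain rule and data processing give
\[
F\ge\E_P\Phi(\bar q)+\int\KL(\nu_V\|p_V)\,dQ' .
\]
Let $F'$ be the value after the handover and before the truncation. By (ii) and (iii),
\[
F'=\E_P\Phi(\bar q)+\int\KL(\nu_V\mathsf T\|\lambda\mathsf T)\,dQ'\le\E_P\Phi(\bar q)+\eta_h\int\KL(\nu_V\|\lambda)\,dQ' .
\]
Let $f=dp_V/d\lambda$, which exists by (i) because $Z$ takes finitely many values. Then $\KL(\nu_V\|\lambda)\le\KL(\nu_V\|p_V)+\E_{\nu_V}(\log f)_+$. By (i), $\E_P\log f$ is the conditional mutual information $I_{h,i}=I_P(X_i;Z\mid U)$. Also $\E_P(\log f)_-\le1/e$, since $x\log(1/x)\le1/e$. Using $\eta_h\le1$ and $q\le e$, we obtain
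\[
F'\le F+e\,\eta_h\,\E_P(\log f)_+\le F+\eta_h(eI_{h,i}+1).
\]
Since $\Phi'\ge1$ on $[e,\infty)$, a truncation lowers $F$ by at least the mass it removes. As $F$ stays nonnegative, the total mass removed is at most $\sum_h\eta_h(eI_{h,i}+1)$. At the end $Q'\le eP$, so
\[
Q_i(\hat\imath=i)\le e\,P(\hat\imath=i)+\sum_h\eta_h(eI_{h,i}+1).
\]
The $X_i$ are independent given $U$, hence $\sum_iI_{h,i}\le I_P(X_1,\dots,X_M;Z\mid U)\le S\log2$. Average over $i$ and use $e\log2<2$. The last claim follows from $e/16+1/8<0.3$.\qed

\subsection{Proof of Lemma \ref{lem:gauss}}
We use the parameters of Section~\ref{sec:gauss}. Different values of $j$ are independent, and the coordinates $k\ne i$ of the $g_{I,j}$ are independent of everything else. So we fix $j$, keep only coordinate $i$, and drop both from the notation. Under $Q_i$, the $g_I$ are still independent of each other, and so are the $\zeta_{I,s}$. Hence
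\[
\Var u_s=H,\qquad\Cov(y_s,y_{s'})=\tau^2+\mathbf 1\{s=s'\}.
\]
The only cross-covariances are $\Cov(g_I,\zeta_{I',s'})=-\epsilon(1+\log_2|I|)$, for a left child $I$ and $s'\in I'$.

For $s<s'$ there is exactly one sibling pair with $s\in I$ and $s'\in I'$. Exactly $1+\log_2|I|$ dyadic intervals contain $s$ but not $s'$, so $\Cov(u_s,u_{s'})=H-1-\log_2|I|$. For $s\ge s'$ there is no such pair. It follows that, for all $s\le s'$,
\begin{equation}\label{eq:cov}
\Cov(y_s,u_{s'})=0,\qquad\Cov(u_s,\;y_{s'}-\epsilon u_{s'})=-\epsilon H .
\end{equation}

Let $\bar\zeta=\frac1N\sum_s\zeta_{[N],s}$, which has variance $\tau^2$. Let $\vartheta$ be an independent centred Gaussian with variance $\tau^2/2-\epsilon^2HL$. This is positive by the choice of $\epsilon$. Define
\[
b=\tfrac12(o+\bar\zeta)-\epsilon H\,g_{[N]}+\vartheta .
\]
The root $[N]$ belongs to no sibling pair, so for all $s$,
\[
\Cov(b,u_s)=-\epsilon H,\qquad\Cov(b,y_s)=\tau^2,\qquad\Var b=\tau^2+\epsilon^2H\le2/N .
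\]
Summing the last bound over $j$ gives $2D/N\le2d^2/n$.

Put $\xi_{s'}=y_{s'}-\epsilon u_{s'}-b$. By \eqref{eq:cov} and the last display, $\xi_{s'}$ is uncorrelated with $b$, with $u_s$ for $s\le s'$, and with $y_s$ for $s<s'$. Consequently $\Var\xi_{s'}=\Cov(\xi_{s'},y_{s'})=1$. All the variables are jointly Gaussian, which proves (a).

For (b), the vector $g_{\{s\},j}\sim\cN(0,I_M)$ enters only $u_{s,j}$ and possibly $y_{s+1,j}$. It is therefore independent of $b$, the earlier rounds and the other summands of $u_{s,j}$, taken together.\qed

\subsection{Proof of Lemma \ref{lem:coins}}
Give each group $j$ a list of $2\ell$ independent uniform signs, which we call coins, and let $b_j$ be $\omega$ times their sum. Draw the contexts $(j_t,w_t)$ i.i.d.\ uniformly. At the $s$-th visit to a group, with $s\le\ell$, let $\sigma_t$ and $\sigma'_t$ be its next two coins. Draw $(a_t,\chi_t)=(a,\chi)$ with probability
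\[
\tfrac14\big(1+\sigma_t(\chi/2-\gamma a[w_t]_i)\big),
\]
and draw the reward with mean \eqref{eq:mean}. At later visits, play uniformly and draw a reward with mean $b_{j_t}+\epsilon a_t[w_t]_i$, which lies in $[-1,1]$.

Put $u_t=a_tw_t$. For $s\le\ell$, the joint density of $(u_t,a_t,\chi_t,\sigma_t,\sigma'_t)$ relative to the uniform law is $1+\sigma_t(\chi_t/2-\gamma[u_t]_i)$, independently across rounds. This is its law under $Q_i$, which gives the coupling.

It remains to check that, given $b$, the log comes from an instance of $\mathcal B(D,M)$. Each context is independent of $b$ and of the past. Given the coins, the past and the context, each action has probability $(1\pm\gamma)/2$ or $1/2$. These values lie in $[\frac13,\frac23]$, and so do their averages over the hidden variables.

For the reward at a visit $s\le\ell$, condition on $b$, on all variables of earlier rounds, and on $(j_t,w_t,\sigma_t,a_t)$. The other $2\ell-2s+1$ coins of the group are exchangeable with a known sum. So $(2\ell-2s+1)\sigma'_t$ has conditional mean equal to this sum. The conditional mean of $\chi_t$ is
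\[
\frac{\sigma_t/2}{1-\gamma\sigma_t[u_t]_i}=\frac{\sigma_t+\gamma[u_t]_i}{2(1-\gamma^2)} .
\]
Substituting into \eqref{eq:mean}, the reward has conditional mean $b_{j_t}+\omega\gamma[u_t]_i$, as required.\qed

\subsection{Proof of Lemma \ref{lem:tree}}
Cut the rounds into $N$ blocks of length $B$. Let $t^+$ be the next visit to $j_t$, with $t^+=\infty$ if there is none. Let $I_t$ be the largest dyadic interval of the block of $t$ that contains $t$ but not $t^+$. It is either a whole block, or a left child whose sibling contains $t^+$. The sign $\sigma_t$ is not used until after $I_t$ ends.

Draw independent uniform levels $l_t\in\{0,\dots,L\}$, and give $\sigma_t$ the mean
\begin{equation}\label{eq:level}
\chi_t/2-H\gamma\,[u_t]_i\,\mathbf 1\{|I_t|=2^{l_t}\}.
\end{equation}
This is a valid mean because $H\gamma\le1/2$. Averaging over $l_t$ recovers $Q_i$. Let $P$ be the same process with mean $\chi_t/2$ in place of \eqref{eq:level}.

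\emph{The chain.} Besides the memory $Z$, the initial state holds the seed and all $u_t,a_t,\chi_t,\sigma'_t,l_t$. There is a handover at the end of each interval $I$ that is a left child or a block. It creates $W$, which consists of the set $A_I=\{t\in I:I_t=I\}$ and the signs $\sigma_t$ for $t\in A_I$. It deletes $X_k=([u_t]_k)_{t\in E_I}$ for all $k$, where $E_I=\{t\in I:2^{l_t}=|I|\}$. By \eqref{eq:level}, the deleted vectors are never needed again.

The group $j_t$ is added to the state at round $t$. Each $j_t$ and each $A_I$ is drawn from its conditional law given the groups and sets revealed before it. These conditional laws depend only on $U$ and are the same under $P$ and all the $Q_i$. Under $P$, the $u_t$ are independent of each other and of all other components of $U$. So (i) and (ii) hold with $\lambda$ uniform.

\emph{Groups rarely recur soon.} We claim that $\Pr(t\in A_I\mid U)\le|I|/B$ for each $t\in I$. This is trivial for a block. Let $I$ be a left child. Then $t\in A_I$ requires $j_t$ to occur in $I'$. At least $D-B=B$ groups have not yet occurred in the current block. Let $j'$ be one of them, and exchange the labels $j_t$ and $j'$ in all rounds after $I$. This preserves the law of the groups.

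The exchange also preserves every set $A_J$ revealed earlier. Such a set is determined by the past groups unless $J$ is a left child in the current block with $I\subseteq J'$. In that case $A_J$ records which groups of $J$ recur in $J'$. The group $j_t$ has already occurred in $J'$, and $j'$ does not occur in $J$, so $A_J$ is unchanged.

Given $U$, therefore, $j_t$ is exactly as likely to occur in $I'$ as each such $j'$. At most $|I|$ groups occur in $I'$, which proves the claim.

\emph{Contraction.} Let $X=(X^t)_{t\in E_I}$ have an arbitrary law $\nu$. Let $m_t=\E_\nu[X^t\mid X^{<t}]$. Pinsker's inequality and the chain rule give $\sum_t\E m_t^2\le2\KL(\nu\|\lambda)$.

Fix $A_I$, which is independent of $X$. The signs with $t\in A_I\setminus E_I$ are independent of $X$ and contribute nothing to the divergence. For $t\in A_I\cap E_I$, given $X^{<t}$ and the earlier signs, $\sigma_t$ has mean $\chi_t/2-H\gamma m_t$. Its $\chi^2$ divergence from a sign with mean $\chi_t/2$ is $\frac43H^2\gamma^2m_t^2$, and this bounds the KL divergence. By the chain rule and convexity,
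\[
\KL(\nu\mathsf T\|\lambda\mathsf T)\le\tfrac43H^2\gamma^2\sum_{t\in E_I}\Pr(t\in A_I\mid U)\,\E m_t^2\le3H^2\gamma^2\,\frac{|I|}B\,\KL(\nu\|\lambda).
\]
So (iii) holds with $\eta_I=3H^2\gamma^2|I|/B\le1$. Within one block, the ratios $|I|/B$ sum to $L/2+1\le H$. Summing over the $N$ blocks gives $\sum_I\eta_I\le3NH^3\gamma^2$.\qed

\end{document}
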